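# Iteration-Optimal Diagonal Preconditioning is NP-Hard: Five Steps versus the Chebyshev Bound

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** diagonal preconditioning, PCG, $\kappa$- and $\omega$-condition numbers, eigenvalue clustering, Chebyshev bound, NP-hardness

**AMS subject classifications:** 65F08, 65F10, 65F35, 15A12, 68Q17

## Abstract

Condition numbers such as $\kappa$ and $\omega$ are minimized over diagonal scalings as substitutes for the number of preconditioned conjugate gradient (PCG) iterations. We determine, to within one iteration, the best guarantee on this number that a polynomial-time scaling method can offer.

For a real symmetric matrix with spectrum in $[1,\kappa]$, we show that it is NP-hard to distinguish two cases. In the first, some diagonal preconditioner leaves at most five distinct eigenvalues, so PCG terminates in five steps. In the second, every diagonal preconditioner needs at least $K-1$ steps on some right-hand side, where $K\approx\frac12\sqrt\kappa\log(2/\varepsilon)$ is the Chebyshev bound for tolerance $\varepsilon$ with no preconditioning. This holds for every $\kappa>1$ that is the square of a rational number, and for matrices that are already both $\kappa$-optimally and $\omega$-optimally scaled.

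Under randomized reductions, the second case extends to every preconditioner that can be stored in $n^{2-\sigma}$ bits in a fixed format, for any $\sigma>0$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently constructed sparse, block diagonal, low-rank or incomplete-factorization preconditioner of that size can be guaranteed to save two iterations, even when a five-step diagonal preconditioner exists.

## 1 Introduction

A preconditioner is judged by the iterations it saves, but it is usually designed by minimizing a condition number. For $M\succ0$ of order $n$, two standard choices are
$$
\kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \omega(M)=\frac{\operatorname{tr}(M)/n}{\det(M)^{1/n}}.
$$
Ghadimi, Jung, Sujanani, Torregrosa-Belén and Wolkowicz [11] compare the diagonal scalings that minimize them. In their experiments, $\omega$-optimal scaling of a $\kappa$-optimally scaled matrix removes at least 96% of the PCG iterations. They argue for designing preconditioners by measures that reflect eigenvalue clustering. This raises the question of whether $\omega$, or any other tractable measure, identifies a diagonal scaling with nearly the fewest iterations.

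To state the question precisely, let $P\succ0$ be a preconditioner, in the sense of an approximate inverse. Let $x_j$ be the $j$th PCG iterate for $Mx=b$, starting from $x_0=0$, in exact arithmetic. By Greenbaum [12], the worst-case relative error is
$$
E_j(PM):=\max_{b\ne0}\frac{\|M^{-1}b-x_j\|_M}{\|M^{-1}b\|_M}
=\min_{\substack{\deg p\le j\\ p(0)=1}}\ \max_{\lambda\in\operatorname{spec}(PM)}|p(\lambda)|. \tag{1.1}
$$
The *iteration count* $\operatorname{iter}_\varepsilon(PM)$ is the least $j$ with $E_j(PM)\le\varepsilon$. If $I\preceq M\preceq\kappa I$, then
$$
E_j(M)\le C_j:=\min_{\substack{\deg p\le j\\ p(0)=1}}\ \max_{[1,\kappa]}|p|
=T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}, \tag{1.2}
$$
where $T_j$ is the Chebyshev polynomial. Let $K=K(\kappa,\varepsilon)$ be the least $j$ with $C_j\le\varepsilon$. The choice $P=I$ always gives at most $K$ iterations. We ask how much better an efficient method can do when a far better diagonal $P$ exists.

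### 1.1 Main Contributions

First, we prove in Theorem 4.2 and Corollary 4.4 that, whenever $K\geq7$, it is NP-hard to distinguish
$$
\min_{D\succ0\text{ diagonal}}\operatorname{iter}_\varepsilon(DM)\le5
\qquad\text{from}\qquad
\min_{D\succ0\text{ diagonal}}\operatorname{iter}_\varepsilon(DM)\ge K-1 .
$$
By (1.2), the second bound is within one iteration of the largest possible. The parameters $\kappa$ and $\varepsilon$ may be fixed, or $K$ may grow like a power of $n$. In particular, unless $\mathrm P=\mathrm{NP}$, no measure that can be minimized in polynomial time always yields a nearly iteration-optimal scaling.

Second, the hard matrices are both $\kappa$-optimally and $\omega$-optimally scaled. The five-step scaling, when it exists, has entries in $\{1,\sqrt\kappa\}$ and is itself $\kappa$-optimal. Hence the choice among $\kappa$-optimal scalings, whose nonuniqueness is studied in [11, §2.1], already contains the whole difficulty.

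Third, we show in Theorem 4.3 that the difficulty remains if the algorithm may return any preconditioner stored in $n^{2-\sigma}$ bits, while competing only against diagonal ones. The exponent $2$ is best possible.

The proof has three parts.

(i) In Section 2 we encode Boolean equations in a family of small matrices. A solution gives one diagonal scaling under which the entire family has only five eigenvalues.

(ii) In Section 3 we embed the family in a single matrix, in such a way that a preconditioner cannot treat its members differently. If the equations have no solution, the preconditioned spectrum must then fill a set of logarithmic length $\log\kappa$.

(iii) In Section 4 we show that such a spectrum is as bad for PCG as the interval $[1,\kappa]$, and we deduce the main results.

### 1.2 Background; Preliminaries

The study of $\kappa$-optimal scaling goes back to Forsythe and Straus [8] and van der Sluis [23]. The problem can be solved by semidefinite programming [9, 20]. Jambulapati et al. [13] approximate the optimum $\kappa^*$ within a constant factor using $\tilde O((\kappa^*)^{3/2})$ matrix-vector products. Doğan, Ergür and Tsigaridas [7] prove geodesic convexity for condition numbers defined by unitarily invariant norms. The measure $\omega$ appears in Dennis and Wolkowicz [5] and in Kaporin's convergence bounds [14]. It is minimized by Jacobi scaling [11, §3.1].

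All of these works optimize a substitute for (1.1). It is known from examples that a smaller $\kappa$ can give slower convergence; see Carson, Liesen and Strakoš [4, §2.4] and the discussion in [1]. Such examples concern one measure at a time and leave open whether a better one exists. The $\Omega(\sqrt\kappa\log(1/\varepsilon))$ lower bound of Dereziński, Epperly and Meyer [6] concerns algorithms that see $M$ only through products. Here the algorithm may read all of $M$ and spend any polynomial time on the preconditioner.

The closest complexity results known to us concern orderings for direct methods [17, 24] and deletions that leave a graph with few distinct eigenvalues [19]. We know of no earlier hardness result for minimizing PCG iterations over diagonal scalings, even exactly.

Several of our tools are classical. The length computation (3.5) is a multiplicative form of Boole's identity [2]. Lemma 4.1 closes gaps between intervals, as in proofs of the inequalities of Pólya and Remez; see [3]. Lemma 3.4 uses the Sidon set behind binary BCH codes; see [16]. Condition (3.2) is an averaged, approximate analogue of the Knill–Laflamme condition for quantum codes [15].

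#### 1.2.1 Notation

All matrices are real. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms, and $\|x\|_M^2=x^TMx$. We write $e_i$ for the $i$th unit vector, $\operatorname{Diag}(d)$ for the diagonal matrix formed from $d$, and $|U|$ for the Lebesgue measure of $U\subseteq\mathbb R$.

Throughout, $r=r_1/r_2>1$ with $r_1,r_2$ positive integers. Without an argument, $\kappa$ denotes the number $r^2$. Note that $\kappa\le r_1^2$ and $\kappa/(\kappa-1)\le r_1$.

We call a finite set $\Sigma\subset(0,\infty)$ **$\eta$-full** if
$$
\big|\{s\in\mathbb R:\operatorname{dist}(s,\log\Sigma)\le\eta\}\big|\ \ge\ \log\kappa-\eta. \tag{1.3}
$$

**Lemma 1.1.** *Suppose that $\operatorname{spec}(PM)$ is $\eta$-full. If $P$ is replaced by $P'$ with $e^{-h}P\preceq P'\preceq e^hP$, then the new spectrum is $(\eta+h)$-full. The same holds for such a replacement of $M$.*

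*Proof.* Apply Weyl's monotonicity theorem to $M^{1/2}PM^{1/2}$ or $P^{1/2}MP^{1/2}$. The logarithm of each eigenvalue moves by at most $h$. So the new $(\eta+h)$-neighborhood contains the old $\eta$-neighborhood. ∎

## 2 Encoding Boolean Equations in Small Matrices

### 2.1 The Boolean Problem

A *pair system* $\Phi$ is a list of equations
$$
x_a+x_{a'}=x_c+x_{c'} \tag{2.1}
$$
in variables $x_1,\dots,x_m$, each equation having four distinct indices. We call $\Phi$ *satisfiable* if it has a solution $x\in\{0,1\}^m$ with $x_1\ne x_2$. Replacing every $x_i$ by $1-x_i$ preserves (2.1), so we may then take $x_1=1$ and $x_2=0$. Let $|\Phi|$ be the number of variables plus the number of equations.

**Lemma 2.1.** *Satisfiability of pair systems is NP-complete.*

*Proof.* Positive one-in-three satisfiability asks for a $0/1$ assignment in which each of a given list of triples has sum $1$. It is NP-complete [21], [10, LO4]. Add two new variables $x_1,x_2$. For each triple $\{a,a',c\}$, add a new variable $x_{c'}$ and the equations
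$$
x_a+x_{a'}=x_{c'}+x_2,\qquad x_{c'}+x_c=x_1+x_2 .
$$
When $(x_1,x_2)=(1,0)$, these can be satisfied exactly when $x_a+x_{a'}+x_c=1$. ∎

### 2.2 A Family with Five Eigenvalues

Given $\Phi$, let $\mathcal G$ consist of the following symmetric matrices of order $m$.

- **(G1)** The matrices $F_i=I+(r-1)e_ie_i^T$, for $i=1,\dots,m$.

- **(G2)** For each equation (2.1) and each $t\in[0,1]$, the two matrices
$$
I+(r-1)\frac{uu^T}{u^Tu},\qquad I+(r-1)\Big(I_S-\frac{uu^T}{u^Tu}\Big).
$$
Here $u=(1-t)(e_a+e_{a'})+t(e_c+e_{c'})$, and $I_S$ is the coordinate projector onto $S=\{a,a',c,c'\}$.

- **(G3)** For each $t\in[0,1]$, the two matrices
$$
F_2+r(r-1)\frac{vv^T}{rv_1^2+v_2^2},\qquad v=(1-t)e_1+te_2\quad\text{or}\quad v=te_1-r(1-t)e_2 .
$$

Let $\Delta=\operatorname{Diag}(r,1)$. The leading $2\times2$ block $H$ of a matrix in (G3) satisfies
$$
\Delta^{1/2}H\Delta^{1/2}=rI+r(r-1)\hat v\hat v^T, \tag{2.2}
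$$
where $\hat v$ is the unit vector along $\Delta^{1/2}(v_1,v_2)^T$. Thus $r\Delta^{-1}\preceq H\preceq r^2\Delta^{-1}$. It follows that $I\preceq G\preceq\kappa I$ for every $G\in\mathcal G$. The first curve in (G3) runs
$$
\text{from}\quad\operatorname{Diag}(r,r,1,\dots,1)\quad\text{to}\quad\operatorname{Diag}(1,\kappa,1,\dots,1). \tag{2.3}
$$

Let $\lambda_\pm$ be the roots of $\lambda^2-\frac12(r+1)^2\lambda+r^2$. This quadratic is positive at $1$ and $\kappa$ and negative at $r$. Hence
$$
\Lambda:=\{1,\lambda_-,r,\lambda_+,\kappa\}\subset[1,\kappa].
$$

**Lemma 2.2.** *Let $x\in\{0,1\}^m$ solve $\Phi$ with $(x_1,x_2)=(1,0)$, and let $d_i=r^{x_i}$. Then $\operatorname{spec}(\operatorname{Diag}(d)G)\subseteq\Lambda$ for every $G\in\mathcal G$.*

*Proof.* This is clear for (G1), and it follows from (2.2) for (G3).

For (G2), equation (2.1) lets us assume $d_a=d_c$ and $d_{a'}=d_{c'}$, after exchanging $c$ and $c'$ if necessary. Rotate the planes $\operatorname{span}(e_a,e_c)$ and $\operatorname{span}(e_{a'},e_{c'})$ through a common angle, chosen to take $u$ to a multiple of $e_a+e_{a'}$. This rotation commutes with $\operatorname{Diag}(d)$ and with $I_S$. It turns $G$ into the direct sum of a diagonal matrix with entries in $\{1,r\}$ and one of
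$$
B_\pm=\frac12\begin{bmatrix}r+1&\pm(r-1)\\ \pm(r-1)&r+1\end{bmatrix}.
$$
The scaled diagonal part has entries in $\{1,r,\kappa\}$. The matrix $B_\pm$ has eigenvalues $1$ and $r$, which settles the case $d_a=d_{a'}$. Otherwise $\operatorname{Diag}(d_a,d_{a'})B_\pm$ has trace $\frac12(r+1)^2$ and determinant $r^2$, so its eigenvalues are $\lambda_\pm$. ∎

The next lemma is the converse that we need. The vector $g$ is allowed to have entries of either sign, since it will later come from a resolvent of the preconditioner.

**Lemma 2.3.** *Let $\Phi$ be unsatisfiable, and let $g\in\mathbb R^m$ satisfy $1+(\kappa-1)g_2<0$. Then $I+(G-I)\operatorname{Diag}(g)$ is singular for some $G\in\mathcal G$.*

*Proof.* Suppose that $f(G):=\det(I+(G-I)\operatorname{Diag}(g))$ never vanishes on $\mathcal G$. Put
$$
y_i=f(F_i)=1+(r-1)g_i\neq0,\qquad Y=\operatorname{Diag}(y).
$$
Set $x_i=1$ if $y_i<0$, and $x_i=0$ otherwise.

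If $U$ has orthonormal columns, Sylvester's determinant identity gives $f(I+(r-1)UU^T)=\det(U^TYU)$. On the two curves in (G2), $f$ is therefore equal to
$$
\frac{u^TYu}{u^Tu}\qquad\text{and}\qquad\Big(\prod_{i\in S}y_i\Big)\frac{u^TY^{-1}u}{u^Tu},
$$
the second by the cofactor formula for an inverse. Each has constant sign for $t\in[0,1]$.

Comparing $t=0$ with $t=1$, we find that $y_a+y_{a'}$ and $y_c+y_{c'}$ have the same nonzero sign. So do
$$
\frac{y_a+y_{a'}}{y_ay_{a'}}\qquad\text{and}\qquad\frac{y_c+y_{c'}}{y_cy_{c'}} .
$$
Hence $y_ay_{a'}$ and $y_cy_{c'}$ have the same sign as well. The signs of the sum and the product of two nonzero numbers determine how many of them are negative. Thus $x$ satisfies (2.1).

Finally, the values of $f$ at the endpoints in (2.3) are $y_1y_2$ and $1+(\kappa-1)g_2<0$. Hence $y_1y_2<0$, that is, $x_1\ne x_2$. So $\Phi$ is satisfiable, a contradiction. ∎

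### 2.3 Passing to a Finite List

A *$\tau$-list* is a finite list $G_1,\dots,G_\ell$ of members of $\mathcal G$, with repetitions allowed, such that every member of $\mathcal G$ is within $\tau$ of a listed matrix in spectral norm.

**Lemma 2.4.** *A rational $\tau$-list can be constructed in time polynomial in $|\Phi|$, $r_1$ and $1/\tau$. It can be chosen to contain $F_1$ and $\operatorname{Diag}(1,\kappa,1,\dots,1)$, and so that $\sum_\alpha(G_\alpha-I)$ is a multiple of $I$.*

*Proof.* The orthogonal projector onto a moving vector $u(t)$ has derivative of norm at most $\|u'(t)\|/\|u(t)\|$. Using (2.2) for (G3), we see that all the curves are $2\kappa^2$-Lipschitz. List every $F_i$, and list both matrices of each pair in (G2) and (G3) on the uniform grid with $\lceil2\kappa^2/\tau\rceil$ subintervals.

A pair in (G2) contributes $(r-1)I_S$ to $\sum_\alpha(G_\alpha-I)$. For a pair in (G3), the two vectors $\hat v$ in (2.2) are orthogonal, so the contribution is $(r-1)\operatorname{Diag}(1,r+2,0,\dots,0)$. After we repeat the list $r_2$ times, the sum is $r-1$ times a diagonal integer matrix with polynomially bounded entries. Further copies of the $F_i$ make these entries equal. ∎

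## 3 Embedding the Family in One Matrix

In a direct sum of the listed matrices, a diagonal preconditioner could scale each summand separately. We prevent this by placing the summands in orthogonal subspaces that are spread over the same coordinates.

### 3.1 The Construction

Repeat a $\tau$-list $R$ times, to obtain $G_1,\dots,G_L$ with $L=\ell R$. Let $W_1,\dots,W_m\in\mathbb R^{N\times L}$ have orthonormal columns, and put $n=mN$. Define the *frame* $W\in\mathbb R^{n\times mL}$ by
$$
W(e_\alpha\otimes e_i)=e_i\otimes W_ie_\alpha,\qquad 1\le\alpha\le L,\quad 1\le i\le m .
$$
Thus $W^TW=I$, and the variable $x_i$ corresponds to the $i$th block of $N$ coordinates. Set
$$
M=I+WCW^T,\qquad C=\operatorname{Blkdiag}(G_1-I,\dots,G_L-I). \tag{3.1}
$$

**Lemma 3.1.** *We have $I\preceq M\preceq\kappa I$, and $\operatorname{spec}(M)$ is $\tau$-full. If $\Phi$ is satisfiable, then $\operatorname{spec}(DM)\subseteq\Lambda$ for some diagonal $D$ with entries in $\{1,r\}$.*

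*Proof.* The matrix $M$ is orthogonally similar to the direct sum of the $G_\alpha$ and an identity matrix. This gives the bounds on $M$. By continuity, the eigenvalues along the curve (2.3) cover $[1,\kappa]$. So every point of $[1,\kappa]$ is within $\tau$ of $\operatorname{spec}(M)$, and this remains true after taking logarithms.

With $d$ from Lemma 2.2, let $D=\operatorname{Diag}(d)\otimes I_N$. Then $DW=W(I_L\otimes\operatorname{Diag}(d))$. Hence $DM$ acts as the direct sum of the matrices $\operatorname{Diag}(d)G_\alpha$ on the range of $W$, and as $D$ on its orthogonal complement. ∎

For an orthogonal projector $\Pi$ of order $n$, let $\mu_i(\Pi)$ be the trace of its $i$th diagonal $N\times N$ block, divided by $N$. A *spectral projector* of $P$ is the orthogonal projector onto a sum of eigenspaces of $P$.

**Definition 3.2.** The frame $W$ is *$\tau$-uniform for $P$* if every spectral projector $\Pi$ of $P$ satisfies
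$$
\big\|W^T\Pi W-I_L\otimes\operatorname{Diag}(\mu(\Pi))\big\|_F\le\tau\sqrt R. \tag{3.2}
$$

### 3.2 The Spectrum in the Unsatisfiable Case

The following theorem is the main step. It requires no bound on the condition number of $P$.

**Theorem 3.3 (Fullness of the preconditioned spectrum).** *Let $\Phi$ be unsatisfiable, let $0<\eta<1$, and suppose that*
$$
\tau=\Big(\frac{\eta}{40\kappa m}\Big)^5,\qquad mL\le\tau N. \tag{3.3}
$$
*If $P\succ0$ and $W$ is $\tau$-uniform for $P$, then $\operatorname{spec}(PM)$ is $\eta$-full.*

*Proof.* Put $h=\eta/2$ and $\zeta=h/(20\kappa m)$, so that $\tau=\zeta^5$. Round each eigenvalue of $P$ down to an integer power of $e^h$. This creates no new spectral projectors. By Lemma 1.1, it suffices to prove that the rounded matrix, again called $P$, gives an $h$-full spectrum.

*Step 1: heavy and light eigenvalues.* Let $\nu=\lfloor\zeta^3N\rfloor$, so that $\nu\ge mL$. Call an eigenvalue of $P$ *heavy* if its multiplicity exceeds $\nu$, and *light* otherwise. Let $\theta_1,\dots,\theta_J$ be the distinct heavy eigenvalues, with projectors $\Pi_1,\dots,\Pi_J$. Then $J\le m\zeta^{-3}$.

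Each heavy eigenspace contains a nonzero vector of $\ker W^T$, and $M$ fixes that vector. Therefore
$$
\theta_1,\dots,\theta_J\in\operatorname{spec}(PM). \tag{3.4}
$$
Let $\Pi_0=I-\sum_{s=1}^J\Pi_s$ be the projector onto the light eigenspaces.

*Step 2: the case $\operatorname{rank}\Pi_0>\zeta^2N$.* Write $\pi_1\le\dots\le\pi_n$ and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $P$ and $PM$. The matrix $P^{1/2}MP^{1/2}-P$ is positive semidefinite of rank at most $\nu$. So $\pi_j\le\lambda_j\le\pi_{j+\nu}$ wherever these are defined.

If $\pi_j$ is light and $\nu<j\le n-\nu$, then $\pi_{j+\nu}\neq\pi_j$, and
$$
\lambda_{j+\nu}\ge\pi_{j+\nu}\ge e^h\pi_j\ge e^h\lambda_{j-\nu}.
$$
There are at least $\nu/\zeta-2\nu$ such indices $j$. We can greedily select at least $1/(2\zeta)-1$ of them at mutual distance at least $2\nu$. The corresponding numbers $\log\lambda_{j-\nu}$ are at mutual distance at least $h$. Their $h$-neighborhood has measure at least
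$$
\frac h{2\zeta}-h=10\kappa m-h\ge\log\kappa-h .
$$
This settles the case. From now on $\operatorname{rank}\Pi_0\le\zeta^2N$, and so $\mu_i(\Pi_0)\le\zeta^2$ for all $i$.

*Step 3: a set of logarithmic length almost $\log\kappa$.* Define
$$
g_i(\lambda)=\sum_{s=1}^J\mu_i(\Pi_s)\frac{\theta_s}{\theta_s-\lambda},\qquad f(\lambda)=1+(\kappa-1)g_2(\lambda).
$$
The poles of $f$ are the $\theta_s$ with $\mu_2(\Pi_s)>0$, and there is at least one. The function $f$ is positive to the left of its first pole. It is strictly increasing on each interval without a pole, tends to $-\infty$ just to the right of each pole, and tends to $1$ at infinity. So each pole $\theta_s$ is followed by exactly one zero $\theta_s'$ before the next pole, and
$$
f(\lambda)=\prod_{\text{poles}}\frac{\theta'_s-\lambda}{\theta_s-\lambda}.
$$
The set $\Omega=\{\lambda>0:f(\lambda)<0\}$ is the disjoint union of the intervals $(\theta_s,\theta'_s)$. Hence
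$$
|\log\Omega|=\log f(0)=\log\big(1+(\kappa-1)(1-\mu_2(\Pi_0))\big)\ge\log\big(\kappa(1-\zeta^2)\big)\ge\log\kappa-h. \tag{3.5}
$$
It remains to show that every point of $\log\Omega$ is within $h$ of $\log\operatorname{spec}(PM)$.

*Step 4: an approximate eigenvector.* Suppose that this fails at $\lambda\in\Omega$. Then $|1-\lambda/\lambda'|\ge1-e^{-h}\ge h/2$ for all $\lambda'\in\operatorname{spec}(PM)$. Since $M\succeq I$ and
$$
M-\lambda P^{-1}=M^{1/2}\big(I-\lambda(M^{1/2}PM^{1/2})^{-1}\big)M^{1/2},
$$
we have
$$
\|(M-\lambda P^{-1})x\|\ge\tfrac h2\|x\|\qquad\text{for all }x\in\mathbb R^n. \tag{3.6}
$$
By (3.4), we also have $|\theta_s/(\theta_s-\lambda)|\le2/h$ for $1\le s\le J$. In particular, the vector $g=g(\lambda)$ has entries of modulus at most $2/h$.

Lemma 2.3 gives $G\in\mathcal G$ and a unit vector $z\in\mathbb R^m$ such that
$$
z+(G-I)y=0,\qquad y:=\operatorname{Diag}(g)z .
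$$
It follows that $1/\kappa\le\|y\|\le2/h$. Define
$$
Z=\sum_{s=1}^J\frac{\theta_s}{\theta_s-\lambda}\Pi_s,
$$
$$
A=W^TZW-I_L\otimes\operatorname{Diag}(g),\qquad A_0=W^T\Pi_0W-I_L\otimes\operatorname{Diag}(\mu(\Pi_0)).
$$
By (3.2),
$$
\|A\|_F\le\frac2h\,m\zeta^{-3}\,\tau\sqrt R=\frac{\zeta\sqrt R}{10\kappa},\qquad\|A_0\|_F\le\tau\sqrt R .
$$

Choose $R$ indices $\alpha$ with $\|G_\alpha-G\|\le\tau$. The vectors $e_\alpha\otimes z$ are orthonormal, so the sum of their squared images under $A$ is at most $\|A\|_F^2$, and likewise for $A_0$. Each of the following inequalities therefore fails for at most a quarter of these indices. We fix an $\alpha$ for which $u=e_\alpha\otimes z$ satisfies both:
$$
\|Au\|\le\frac{\zeta}{5\kappa},\qquad\|A_0u\|\le2\tau .
$$
The second gives $\|\Pi_0Wu\|^2=u^TW^T\Pi_0Wu\le\zeta^2+2\tau\le4\zeta^2$.

Now let $x=ZWu$. Then $W^Tx=e_\alpha\otimes y+Au$, so $\|x\|\ge\|W^Tx\|\ge1/(2\kappa)$. Using $(I-\lambda P^{-1})Z=I-\Pi_0$ and (3.1), we obtain
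$$
\begin{aligned}
(M-\lambda P^{-1})x&=(I-\Pi_0)Wu+WC(e_\alpha\otimes y)+WCAu\\
&=-\Pi_0Wu+W\big(e_\alpha\otimes(G_\alpha-G)y\big)+WCAu .
\end{aligned}
$$
The norm of this vector is at most $2\zeta+2\tau/h+\zeta/5\le3\zeta$. By (3.6), it is at least $h/(4\kappa)=5m\zeta$. This contradiction completes the proof. ∎

### 3.3 Uniform Frames

#### 3.3.1 An Explicit Frame for Diagonal Preconditioners

**Lemma 3.4.** *Let $R=\lceil2m/\tau^2\rceil$. Let $\beta$ be the least integer with $2^\beta\ge L$, and let $N=4^\beta$. Then $mL\le\tau N$. In polynomial time one can construct $W_1=\dots=W_m$, with all entries $\pm2^{-\beta}$, such that $W$ is $\tau$-uniform for every diagonal $P\succ0$.*

*Proof.* We have $N\ge L^2\ge LR\ge mL/\tau$. Choose distinct elements $f_1,\dots,f_L$ of the field with $2^\beta$ elements, and regard $\xi_\alpha=(f_\alpha,f_\alpha^3)$ as a vector in $\mathbb F_2^{2\beta}$. Index the rows by $t\in\mathbb F_2^{2\beta}$, and set
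$$
(W_i)_{t\alpha}=2^{-\beta}(-1)^{\xi_\alpha\cdot t}.
$$
The columns are distinct normalized characters, so they are orthonormal.

In characteristic two,
$$
f_\alpha^3+f_{\alpha'}^3=(f_\alpha+f_{\alpha'})^3+f_\alpha f_{\alpha'}(f_\alpha+f_{\alpha'}).
$$
For $\alpha\ne\alpha'$, the vector $\xi_\alpha+\xi_{\alpha'}$ thus determines the sum and product of $f_\alpha$ and $f_{\alpha'}$. Hence it determines the pair $\{\alpha,\alpha'\}$.

A spectral projector $\Pi$ of a diagonal matrix is diagonal. Let $\pi\in\{0,1\}^N$ be the diagonal of its $i$th block, and let $\hat\pi(\xi)=N^{-1}\sum_t\pi_t(-1)^{\xi\cdot t}$. The entry of $W^T\Pi W$ in position $((\alpha,i),(\alpha',i'))$ is zero if $i\ne i'$. If $i=i'$, it equals $\hat\pi(\xi_\alpha+\xi_{\alpha'})$.

The diagonal entries are therefore $\hat\pi(0)=\mu_i(\Pi)$. For each $i$, the squares of the remaining entries sum to at most $2\sum_\xi\hat\pi(\xi)^2\le2$, by Parseval's identity. So the left side of (3.2) is at most $\sqrt{2m}\le\tau\sqrt R$. ∎

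#### 3.3.2 A Random Frame for Arbitrary Preconditioners

We use the following concentration inequality [18, Theorem 5.17]. Let $f$ be a real function of independent Haar-distributed matrices in $SO(N)$. Suppose that $f$ is $c$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then, for $t>0$,
$$
\Pr(f\ge\mathbb Ef+t)\le\exp\Big(-\frac{(N-2)t^2}{24c^2}\Big). \tag{3.7}
$$

**Lemma 3.5.** *Let $B=\lceil8m^2\ell^2/\tau^2\rceil$, let $R\ge1$, and let $N=BR$. Then $mL\le\tau N$. Let the $W_i$ be the first $L$ columns of independent Haar matrices in $SO(N)$. For each fixed orthogonal projector $\Pi$, inequality (3.2) fails with probability at most*
$$
\exp\Big(-\frac{\tau^2n^2}{768\,m^2B}\Big).
$$

*Proof.* The first claim follows from $B\ge m\ell/\tau$. Let $f$ be the left side of (3.2). It is $2$-Lipschitz, because $\|W\|=1$ and $\|\Pi\|\le1$.

Let $w\neq w'$ be columns of $W$. Given $w$, the vector $w'$ is uniform on the unit sphere of a subspace of dimension at least $N-1$. Thus $\mathbb E(w^T\Pi w')^2\le1/(N-1)\le2/N$.

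If $w$ lies in block $i$, and $X$ is that diagonal block of $\Pi$, then
$$
\mathbb E\,w^T\Pi w=\mu_i(\Pi),\qquad \mathbb E(w^T\Pi w)^2=\frac{(\operatorname{tr}X)^2+2\operatorname{tr}X^2}{N(N+2)} .
$$
So the variance of $w^T\Pi w$ is also at most $2/N$. Summing over all entries gives
$$
\mathbb Ef\le mL\sqrt{2/N}\le\tfrac12\tau\sqrt R .
$$
Apply (3.7) with $t=\frac12\tau\sqrt R$, and use $N-2\ge N/2$ and $NR=n^2/(m^2B)$. ∎

## 4 Iteration-Optimal Preconditioning

### 4.1 From Full Spectra to the Chebyshev Bound

A full spectrum may consist of many pieces that lie far apart. The next lemma shows that the gaps between them do not help PCG.

**Lemma 4.1.** *If $\Sigma=\operatorname{spec}(PM)$ is $\eta$-full, then for all $j\geq0$,*
$$
E_j(PM)\ge\Big(1-\frac{4\kappa\eta j^2}{\kappa-1}\Big)C_j .
$$

*Proof.* We may assume that the factor in parentheses is positive. Let $U$ be the set in (1.3), and define
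$$
\varphi(s)=\min\big\{|U\cap(-\infty,s]|,\ \log\kappa\big\},\qquad\psi(\lambda)=e^{\varphi(\log\lambda)}\in[1,\kappa].
$$
The function $\varphi$ is nondecreasing and $1$-Lipschitz, and $\varphi(U)=[0,\min\{|U|,\log\kappa\}]$. So every point of $[0,\log\kappa]$ is within $2\eta$ of $\varphi(\log\Sigma)$. Hence every point of $[1,\kappa]$ is within $2\kappa\eta$ of $\psi(\Sigma)$. Also, $\psi(\lambda)/\psi(\lambda')$ always lies between $1$ and $\lambda/\lambda'$.

Let $p(\lambda)=\prod_l(1-\lambda/z_l)$ have degree at most $j$, with possibly complex roots. Put $q(x)=\prod_l(1-x/\psi(|z_l|))$. For $\lambda>0$,
$$
\Big|1-\frac{\psi(\lambda)}{\psi(|z_l|)}\Big|\le\Big|1-\frac\lambda{|z_l|}\Big|\le\Big|1-\frac\lambda{z_l}\Big| ,
$$
so $|q(\psi(\lambda))|\le|p(\lambda)|$.

Let $Q=\max_{[1,\kappa]}|q|$. Markov's inequality for polynomials [3] gives $|q'|\le2j^2Q/(\kappa-1)$ on $[1,\kappa]$. Therefore
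$$
Q\le\max_\Sigma|p|+\frac{4\kappa\eta j^2}{\kappa-1}\,Q .
$$
Since $q(0)=1$, we have $Q\ge C_j$. The result follows from (1.1). ∎

Given an integer $k\ge2$, we now fix
$$
\eta=\frac{\kappa-1}{12\kappa k^3}. \tag{4.1}
$$
By Lemma 4.1, if $\operatorname{spec}(PM)$ is $3\eta$-full, and in particular if it is $\eta$-full, then
$$
E_j(PM)\ge\Big(1-\frac1k\Big)C_j\qquad\text{for all }j\le k. \tag{4.2}
$$

### 4.2 The Main Theorems

**Theorem 4.2 (Five eigenvalues versus the Chebyshev bound).** *Given $\Phi$, $\kappa=r^2$ and $k\ge2$, one can construct deterministically, in time polynomial in $|\Phi|$, $r_1$ and $k$, a rational symmetric matrix $M$ with the following properties.*

1. *We have $I\preceq M\preceq\kappa I$ and $\kappa(M)=\kappa$. The identity is both a $\kappa$-optimal and an $\omega$-optimal diagonal preconditioner for $M$, and (4.2) holds for $P=I$.*

2. *If $\Phi$ is satisfiable, then $DM$ has at most five distinct eigenvalues for some diagonal $D$ with entries in $\{1,\sqrt\kappa\}$. This $D$ is also $\kappa$-optimal.*

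3. *If $\Phi$ is unsatisfiable, then for every diagonal $P\succ0$ the spectrum of $PM$ is $\eta$-full, and (4.2) holds.*

*Proof.* Take $\tau$ from (3.3), the list from Lemma 2.4, the frame from Lemma 3.4, and $M$ from (3.1). The quantities $1/\tau$, $\ell$, $R$ and $N$ are polynomially bounded.

Part 3 follows from Theorem 3.3. Lemma 3.1 gives the bounds on $M$, inequality (4.2) for $P=I$, and a matrix $D$ with $\operatorname{spec}(DM)\subseteq\Lambda$ in the satisfiable case. It remains to check the optimality statements.

Every diagonal entry of $M$ in block $i$ equals $1+N^{-1}\sum_{\alpha=1}^L(G_\alpha-I)_{ii}$. By Lemma 2.4, this does not depend on $i$. So the Jacobi preconditioner, which minimizes $\omega$, is a multiple of $I$.

The list contains two diagonal matrices with $(2,2)$ entries $1$ and $\kappa$. The corresponding columns $w,w'$ of $W$ in block $2$ satisfy $Mw=w$ and $Mw'=\kappa w'$. Their entries have equal moduli, which is the optimality condition of [11, §2.1]. Indeed, for every diagonal $P\succ0$, the values of the Rayleigh quotient $x^TMx/x^TP^{-1}x$ at $w'$ and $w$ have ratio $\kappa$. Thus $\kappa(P^{1/2}MP^{1/2})\ge\kappa$. Both $P=I$ and $P=D$ attain this bound, since $\Lambda\subset[1,\kappa]$. ∎

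**Theorem 4.3 (Preconditioners of subquadratic size).** *Fix $0<\sigma\le1$. For each $n$, fix a set $\mathcal P_n$ of at most $2^{n^{2-\sigma}}$ positive definite matrices of order $n$. There is a randomized algorithm, polynomial in $|\Phi|$, $r_1$ and $k$, that constructs a rational symmetric $M$ of some order $n$, with $I\preceq M\preceq\kappa I$, such that the following hold.*

1. *If $\Phi$ is satisfiable, then $DM$ has at most five distinct eigenvalues for some diagonal $D$ with entries in $\{1,\sqrt\kappa\}$.*

2. *If $\Phi$ is unsatisfiable, then with probability at least $0.99$, the spectrum of $PM$ is $\eta$-full and (4.2) holds simultaneously for all $P\in\mathcal P_n$.*

*Proof.* Take $\tau$ from (3.3) with $\eta/2$ in place of $\eta$. Use the list from Lemma 2.4 and the random frame from Lemma 3.5. Choose $R$ so that $n=mBR$ satisfies $n^\sigma\ge4000\,m^2B/\tau^2$. For fixed $\sigma$, a polynomially bounded $R$ suffices.

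Each $P$ has at most $2^n$ spectral projectors, so $\mathcal P_n$ gives at most $4^{n^{2-\sigma}}$ projectors in all. Each violates (3.2) with probability at most $e^{-5n^{2-\sigma}}$. Thus, with probability at least $1-e^{-3n}$, the frame is $\tau$-uniform for every $P\in\mathcal P_n$. If $\Phi$ is unsatisfiable, Theorem 3.3 then shows that all these preconditioned spectra are $\eta/2$-full.

It remains to make the frame rational while keeping it exactly orthonormal. As in [22], generate $W_i$ as the first $L$ columns of $H_1\cdots H_L$, where
$$
H_j=I-2\frac{u_ju_j^T}{u_j^Tu_j},\qquad u_j=e_j-v_j,
$$
and the $v_j$ are independent and uniform on the unit spheres of $\operatorname{span}(e_j,\dots,e_N)$. Column $j$ is $H_1\cdots H_{j-1}v_j$. It is uniform among unit vectors orthogonal to the earlier columns, so the distribution is correct.

All the $\|u_j\|$ are at least $1$, except with probability at most $mLe^{-N/16}$. Replace each $u_j$ by a rational approximation with polynomially many bits. These approximations can be sampled from random bits with exponentially small failure probability. The resulting reflections are rational and exactly orthogonal, and they give a frame $\hat W$ with $\|\hat W-W\|\le\eta/(4\kappa)$. If sampling fails, use any rational frame.

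Output the matrix $\hat M$ built from $\hat W$. Lemma 3.1 holds for every frame, which gives the bounds on $\hat M$ and part 1. We have $\|\hat M-M\|\le\eta/2$ and $M,\hat M\succeq I$, so $e^{-\eta/2}M\preceq\hat M\preceq e^{\eta/2}M$. Part 2 follows from Lemma 1.1. ∎

### 4.3 Consequences for Preconditioning Algorithms

A *storage format* is a polynomial-time rule that turns $n$ and a bit string into a rational matrix of order $n$, without access to $M$. Sparse matrices, sparse triangular factors, and block diagonal, low-rank and hierarchical representations are examples.

**Corollary 4.4.** *Fix $\kappa=r^2$ and $\varepsilon\in(0,1)$ with $K=K(\kappa,\varepsilon)\ge7$. Consider rational symmetric matrices with $I\preceq M\preceq\kappa I$. Call $M$ five-step scalable if $DM$ has at most five distinct eigenvalues for some diagonal $D\succ0$.*

1. *It is NP-hard to distinguish five-step scalable matrices from those with $\operatorname{iter}_\varepsilon(DM)\ge K-1$ for every diagonal $D\succ0$.*

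2. *Suppose that a polynomial-time algorithm returns, for every five-step scalable $M$, a rational diagonal $P\succ0$ with $\operatorname{iter}_\varepsilon(PM)\le K-2$. Then $\mathrm P=\mathrm{NP}$.*

3. *Fix $0<\sigma\le1$ and a storage format. Suppose that a randomized polynomial-time algorithm returns, for every five-step scalable $M$ and with probability at least $2/3$, a string of $\lfloor n^{2-\sigma}\rfloor$ bits describing some $P\succ0$ with $\operatorname{iter}_\varepsilon(PM)\le K-2$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take $k\ge\max\{K,(\kappa+1)/2\}$. Since $T_{j+1}(x)\ge xT_j(x)$ for $x\ge1$,
$$
\Big(1-\frac1k\Big)C_{K-2}\ge\frac{\kappa-1}{\kappa+1}\,C_{K-2}\ge C_{K-1}>\varepsilon .
$$
So (4.2) implies $\operatorname{iter}_\varepsilon(PM)\ge K-1$. Part 1 follows from Lemma 2.1 and Theorem 4.2.

For part 2, run the algorithm, up to its time bound, on the matrix of Theorem 4.2. Reject unless it returns a diagonal $P\succ0$. Compute the logarithms of the eigenvalues of the rational matrix $PM$ to accuracy $\eta$, which takes polynomial time. Let $V$ be the measure of the $2\eta$-neighborhood of the computed values.

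If $\Phi$ is unsatisfiable, the spectrum is $\eta$-full, so $V\ge\log\kappa-\eta$. If $\Phi$ is satisfiable, then (4.2) fails. The spectrum is then not $3\eta$-full, so $V<\log\kappa-3\eta$. We can therefore decide $\Phi$.

For part 3, apply the same test to the matrix of Theorem 4.3. Here $\mathcal P_n$ is the set of positive definite matrices described by strings of the given length. ∎

**Remark 4.5 (Size of the gap).** The reductions are polynomial in $r_1$ and $k$, so both $\kappa$ and $K$ may grow polynomially with $|\Phi|$. In particular, there is a $c>0$ such that the optimal iteration count is NP-hard to approximate within a factor $n^c$, when $\varepsilon$ is part of the input. The same holds for the least number of distinct eigenvalues under diagonal scaling, since (4.2) forces more than $k$ of them.

**Remark 4.6 (Random right-hand sides and perturbations).** Let $b$ be standard Gaussian and independent of $P$. The coordinates of $M^{-1/2}b$ in an orthonormal eigenbasis of $M^{1/2}PM^{1/2}$ are Gaussian, with variances in $[1/\kappa,1]$. With probability at least $1-2/n$, they all have modulus at least $n^{-2}\kappa^{-1/2}$, and $\|M^{-1/2}b\|\le n$. The relative error at step $j$ is then at least $n^{-3}\kappa^{-1/2}E_j(PM)$. So for random $b$ the lower bound loses only $O(\sqrt\kappa\log(n\kappa))$ iterations.

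The five-step case is also stable. If the eigenvalues move by a relative amount $\delta\le1$, the polynomial with roots $\Lambda$ gives $E_5\le\delta(2\kappa)^4$.

**Remark 4.7 (The storage assumption).** The exponent $2$ cannot be increased. A rounded inverse of $M$ takes $O(n^2\log(n\kappa/\varepsilon))$ bits and reaches the tolerance in one step. Some restriction on access to $M$ is also necessary, since a polynomial in $M$ can hide many iterations inside one application of $P$. Preconditioners that reuse $M$ when they are applied, such as polynomial preconditioners and SSOR, are not covered.

## 5 Conclusion

We have shown that the number of PCG iterations, unlike $\kappa$ and $\omega$, cannot be minimized efficiently over diagonal scalings unless $\mathrm P=\mathrm{NP}$. Even when five iterations are attainable, the best polynomial-time guarantee is the Chebyshev bound, to within one iteration. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this remains so for algorithms that may return any preconditioner stored in $n^{2-\sigma}$ bits.

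Theorem 4.2 also has a consequence that needs no complexity assumption. There are matrices, optimally scaled for both $\kappa$ and $\omega$, on which conjugate gradients take at least $K-1$ steps while another diagonal scaling takes five.

These are worst-case results, and the constructed matrices have large, though polynomial, order. They are consistent with the practical advantage of $\omega$ reported in [11]. They show that any theorem asserting near-optimal iteration counts for $\omega$-scaling, or for another tractable rule, must use further structure of the matrices.

Two questions remain open. The first is whether the factor $n^c$ in Remark 4.5 can be raised to $n^{1-o(1)}$. The second is the least number of eigenvalues that can replace five.
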